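# A Least-Squares Proof of the Mean-square Stabilizability Criterion for Non-minimum Phase Networked Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear time invariant (LTI) plant is controlled by LTI output feedback over independent packet dropping input channels. The plant is square, has relative degree one, and is minimum phase except for one zero outside the unit circle attached to each input. None of these zeros coincides with a pole. For such plants, Su, Lu, Wu, Fu and Chen determined exactly which dropout probabilities allow mean-square stabilization. This work gives a short, self-contained proof of their theorem. Once the zeros are factored out, internal stability imposes one linear equation on each column of the closed-loop transfer matrix. The operator in this equation is a coisometry, so the least norm of a solution is the norm of the right-hand side, and this is the quantity in the theorem. An approximation step covers poles on the unit circle.

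*Key words:* Networked control system, output feedback, mean-square stabilization, non-minimum phase zero, least squares

## 1 Introduction

An unstable plant can be stabilized across a network only if the channels are reliable enough, and much work has gone into quantifying this requirement. Elia [5] treated fading and erasure channels as multiplicative noises and related the requirement to the unstable poles of the plant. The usual stability test in this setting is the mean-square small gain theorem [8], [13], for which an input-output derivation is given in [2]. Conditions for stabilization by output feedback were developed in [9]. For additive noise, the cost of non-minimum phase zeros was computed in [3] for one channel and in [11] for parallel channels.

Su, Lu, Wu, Fu and Chen [10, Theorem 1] found the admissible region of dropout probabilities for plants of relative degree one with one non-minimum phase zero attached to each input. Their proof starts from the small gain theorem and a Perron–Frobenius scaling formula. It then uses the Youla parametrization, inner-outer factorizations of two coprime factors, and two orthogonal decompositions. This yields a sum of two norms, which a state-space calculation merges into one quadratic form. Li, Lu and Su [7, Theorem 3] extended the result to channels with memory and gave a matrix inequality form. Their proof takes the same route.

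The present work proves the theorem of [10] directly. The unknown is the closed-loop transfer matrix, with the zeros divided out. Each column must then solve a single linear equation, displayed in (8) below, and the Cauchy–Schwarz inequality finishes the optimization. The quadratic form appears in its final shape, and the only factorizations needed are those in the statement of the theorem. The small gain step is also proved here, without Perron–Frobenius theory.

The tools are classical. Internal stability is commonly expressed by interpolation constraints [4]. Evaluation at a matrix argument and minimum-norm interpolation are treated in [1] and [6], and the variance identity in Appendix A is the one used in [2]. The contribution is the reduction to (8) and the resulting proof.

Section 2 sets up the model. Section 3 turns the unstable poles into a linear constraint. Section 4 derives (8) and states the theorem, and Section 5 concludes. The remaining proofs are in the appendices.

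Matrices and transfer functions are real unless stated otherwise. Both $A^*$ and $A^T$ denote the transpose, $|x|$ is the Euclidean norm, $e_j$ is the $j$-th unit vector, and $F^\sim(z)=F^T(1/z)$. The sets $\mathbb D^c=\{|z|\ge1\}$ and $\bar{\mathbb D}^c=\{|z|>1\}$ both include $\infty$. A rational matrix is *stable*, or belongs to $\mathcal{RH}_\infty$, if it has no pole in $\mathbb D^c$. For a stable vector $f=\sum_{k\ge0}f_kz^{-k}$, put $\|f\|_2^2=\sum_k|f_k|^2$. A square stable $F$ is *inner* if $F^\sim F=I$. Multiplication by a scalar inner function preserves $\|\cdot\|_2$.

## 2 Problem Formulation

The plant $y=Gv$ is strictly proper and has $r$ inputs. The controller $u=Ky$ is proper and rational. Both have stabilizable and detectable realizations. The channels deliver $v_j(k)=\alpha_j(k)u_j(k)$, where the variables $\alpha_j(k)\in\{0,1\}$ are mutually independent and $\alpha_j(k)=0$ has probability $p_j\in[0,1)$. Put

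$$\mu=\operatorname{diag}\{1-p_1,\dots,1-p_r\},\qquad \sigma_j=\frac{p_j}{1-p_j}.$$

Then $v=\mu(u+\Delta)$, where $\Delta_j(k)=\bar\omega_j(k)u_j(k)$. The noise $\bar\omega_j(k)=\alpha_j(k)/(1-p_j)-1$ has mean zero and variance $\sigma_j$.

**Definition 1.** The system is *mean-square stable* if $\mathbf E|u(k)|^2$ and $\mathbf E|y(k)|^2$ tend to zero for every initial state of the plant and the controller. It is *mean-square stabilizable* if some $K$ makes it mean-square stable.

A controller $K$ *internally stabilizes* a strictly proper plant $P$ if the state matrix of their loop has spectral radius less than one. By the standard test [14], this holds if and only if

$$S=(I-KP)^{-1},\qquad SK,\qquad PS,\qquad PSK\quad\text{are all stable.}\tag{1}$$

The transfer matrix from $\Delta$ to $u$ is $T=(I-KG\mu)^{-1}KG\mu$. Throughout, $\Gamma=\operatorname{diag}\{\gamma_1^2,\dots,\gamma_r^2\}$ with all $\gamma_j>0$, and $T_\Gamma=\Gamma^{1/2}T\Gamma^{-1/2}$. The following is a scaled form of the small gain theorem of [8].

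**Lemma 1.** *The system is mean-square stable if and only if $K$ internally stabilizes $G\mu$ and, for some $\Gamma$,*

$$\sigma_j\|T_\Gamma e_j\|_2^2<1,\qquad j=1,\dots,r.\tag{2}$$

Appendix A contains a direct proof.

The scaling can be absorbed into the plant by setting

$$P=G\mu\Gamma^{-1/2}.$$

Indeed, $K$ internally stabilizes $G\mu$ exactly when $\Gamma^{1/2}K$ internally stabilizes $P$, and the closed-loop matrix of the latter pair is $T_\Gamma$.

## 3 Unstable Poles as a Linear Constraint

We first recall the objects in which the theorem is stated; see [12], [14] for these standard constructions. Let $G\mu=NM^{-1}$ be a right coprime factorization over $\mathcal{RH}_\infty$, and write

$$M_\Gamma=\Gamma^{1/2}M\Gamma^{-1/2}=M_{\Gamma in}M_{\Gamma out}.$$

Here $M_{\Gamma in}$ is inner, and $M_{\Gamma out}$ is stable with an inverse that has no pole in $\bar{\mathbb D}^c$. Coprimeness says that $PM_\Gamma$ is stable and that

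$$XM_\Gamma+YPM_\Gamma=I\quad\text{for some stable }X,\ Y.\tag{3}$$

Let $(A,B,C,D)$ be a balanced realization of $M_{\Gamma in}$, with the dependence on $\Gamma$ suppressed. Such a realization is minimal, $A$ has spectral radius less than one, and $\begin{bmatrix}A&B\\C&D\end{bmatrix}$ is orthogonal. In particular,

$$A^*A+C^*C=I,\qquad A^*B+C^*D=0.\tag{4}$$

Evaluating (3) at $\infty$ shows that $M_\Gamma(\infty)$ is invertible, and hence so is $D$. The matrix $A$ is invertible too, since by (4), $Ax=0$ gives first $Cx=0$ and then $x=0$. The eigenvalues of $A^{*-1}$ are the poles of $M_{\Gamma in}^{-1}=M_{\Gamma in}^\sim$, which are the poles of $G$ in $\bar{\mathbb D}^c$. If $G$ has no such poles, the state dimension is zero.

For a stable vector $f=\sum_{k\ge0} f_kz^{-k}$, define

$$\mathcal Lf=\sum_{k\ge0}A^{*k}C^*f_k .$$

**Lemma 2.** *Let $f$ be a stable vector.*

*(a) $Pf$ has no pole in $\bar{\mathbb D}^c$ if and only if $\mathcal Lf=0$.*

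*(b) $\mathcal L(gf)=g(A^{*-1})\,\mathcal Lf$ for every stable scalar $g$.*

*(c) For every vector $x$, the least value of $\|h\|_2$ over stable $h$ with $\mathcal Lh=x$ is $|x|$. It is attained at $h^\circ=C(I-z^{-1}A)^{-1}x$.*

*Proof.* (a) By (3), $M_\Gamma^{-1}f=Xf+YPf$, while $Pf=(PM_\Gamma)M_\Gamma^{-1}f$. So $Pf$ is analytic in $\bar{\mathbb D}^c$ exactly when $M_\Gamma^{-1}f$ is, and hence exactly when $M_{\Gamma out}M_\Gamma^{-1}f=M_{\Gamma in}^\sim f$ is. On the unit circle,

$$M_{\Gamma in}^\sim=D^*+\sum_{k\ge1}B^*A^{*(k-1)}C^*z^k .$$

For $m\ge1$, the coefficient of $z^m$ in $M_{\Gamma in}^\sim f$ is therefore $B^*A^{*(m-1)}\mathcal Lf$. Since $(A,B)$ is controllable, these coefficients all vanish if and only if $\mathcal Lf=0$.

(b) Multiply the two power series and use $g(A^{*-1})=\sum_k g_kA^{*k}$.

(c) By (4), the sum $\sum_k A^{*k}C^*CA^k$ telescopes to $I$. The coefficients of $h^\circ$ are $CA^kx$, so $\mathcal Lh^\circ=x$ and $\|h^\circ\|_2=|x|$. If $\mathcal Lh=x$, then

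$$|x|^2=\sum_k(CA^kx)^*h_k\le |x|\,\|h\|_2.\qquad\square$$

## 4 Mean-square stabilizability

We now restrict attention to the plants of [10].

**Assumption 1.** *The plant is square and has the form*

$$G=G_0\operatorname{diag}\{1-z_1z^{-1},\dots,1-z_rz^{-1}\},\qquad |z_j|>1 .$$

*The factor $G_0$ is minimum phase with relative degree one, that is, $zG_0$ is proper and $(zG_0)^{-1}$ is stable. No $z_j$ is a pole of $G_0$.*

The last sentence is implicit in [10]. A pole of $G_0$ at $z_j$ either cancels one of the listed zeros or remains a pole of $G$, and in the second case the inverse in (10) below does not exist. Note also that each $z_j$ is real. Otherwise column $j$ of $G$ would vanish at $\bar z_j$, where row $j$ of $G^{-1}$ is analytic.

Put

$$n_j=\frac{z-z_j}{z_jz-1},\qquad Z=z^{-1}\operatorname{diag}\{n_1,\dots,n_r\},\qquad \Omega=\{z_1,\dots,z_r,\infty\}.$$

Each $n_j$ is inner. Since $1-z_jz^{-1}=(z_j-z^{-1})n_j$, Assumption 1 gives

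$$P=P_0Z,\qquad P_0^{-1}\text{ stable},\qquad P_0\text{ analytic at each point of }\Omega .\tag{5}$$

The closed-loop matrices that can be achieved have a simple description.

**Lemma 3.** *Under Assumption 1, a matrix $F$ equals $(I-KP)^{-1}KP$ for some $K$ that internally stabilizes $P$ if and only if*

$$F=HZ\ \text{ with }H\text{ stable},\qquad\text{and}\qquad P(I+F)\ \text{ is stable}.\tag{6}$$

The proof, in Appendix B, is a check of (1).

Condition (6) treats the columns separately. If $h$ is the $j$-th column of $H$, then the $j$-th column of $F$ is $z^{-1}n_jh$, which has norm $\|h\|_2$. By Lemma 2(b) and the identity $C^*=-A^*BD^{-1}$ from (4),

$$\mathcal L(e_j+z^{-1}n_jh)=A^*\left[\,n_j(A^{*-1})\,\mathcal Lh-BD^{-1}e_j\right].\tag{7}$$

The matrix $n_j(A^{*-1})$ is invertible because $z_j$ is not a pole of $G$. By Lemma 2(a), the vector $P(e_j+z^{-1}n_jh)$ thus has no pole in $\bar{\mathbb D}^c$ if and only if

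$$\boxed{\ \mathcal Lh=x_j,\qquad\text{where }\ x_j=n_j(A^{*-1})^{-1}BD^{-1}e_j .\ }\tag{8}$$

By Lemma 2(c), the least value of $\|h\|_2^2$ under this constraint is $|x_j|^2$.

To state the result as in [10], define

$$\Phi_{\Gamma,j}=D^{*-1}B^*\,N_{j,in}^*\,N_{j,in}\,BD^{-1},\tag{9}$$

$$N_{j,in}=(z_jA^{*-1}-I)(z_jI-A^{*-1})^{-1}.\tag{10}$$

Since $N_{j,in}=-n_j(A^{*-1})^{-1}$, we have

$$|x_j|^2=e_j^T\Phi_{\Gamma,j}e_j.\tag{11}$$

**Theorem 1** (Su, Lu, Wu, Fu and Chen [10]). *Under Assumption 1, the system is mean-square stabilizable if and only if there is a diagonal $\Gamma>0$ such that*

$$p_j<\left(e_j^T\Phi_{\Gamma,j}e_j+1\right)^{-1},\qquad j=1,\dots,r.\tag{12}$$

Appendix C assembles the proof from (8) and the lemmas.

The same proof covers two wider classes of plants, which are mentioned in [10] but not worked out there.

- *Several zeros and delays per input.* Let $G=G_0\operatorname{diag}\{n_1,\dots,n_r\}$, where the $n_j$ are any scalar rational inner functions. Suppose that $zG_0$ is proper, has a stable inverse, and has no pole at a zero of any $n_j$. Then (5) holds with $\Omega$ the set of zeros of $z^{-1}n_1\cdots n_r$. Theorem 1 follows with $N_{j,in}=-n_j(A^{*-1})^{-1}$.
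- *More outputs than inputs.* Suppose that, in place of a stable inverse, $P_0$ has a right coprime factorization $N_0M_0^{-1}$ in which $N_0$ has a stable left inverse $N_0^\dagger$. In Appendix B, replace $P_0^{-1}$ by $R=M_0N_0^\dagger$. The argument needs only that $RP_0=I$ and that $R$ and $P_0R=N_0N_0^\dagger$ are stable.

**Example 1.** Let $G$ satisfy Assumption 1 and have exactly one pole $\lambda$ in $\bar{\mathbb D}^c$. Suppose that this pole is simple, with residue $cb^T$ of rank one, and that all $b_j\neq0$ and all $p_j>0$.

Then $A=1/\lambda$ and $\mathcal Lf=C^*f(\lambda)$. By Lemma 2(a), $C^*$ is proportional to $b^T\mu\Gamma^{-1/2}$. By (4), $|C|^2=1-\lambda^{-2}$ and $BD^{-1}=-\lambda C^*$. Hence

$$|x_j|^2=\frac{(\lambda^2-1)\,w_j}{n_j(\lambda)^2},\qquad w_j=\frac{C_j^2}{|C|^2}.$$

As $\Gamma$ varies, $w$ runs through all positive vectors whose entries sum to one. So the system is mean-square stabilizable if and only if

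$$\sum_{j=1}^r\frac{1-p_j}{p_j}\left(\frac{\lambda-z_j}{z_j\lambda-1}\right)^2>\lambda^2-1 .$$

For $r=1$ this is the scalar bound stated in [10].

## 5 Conclusion

Under Assumption 1, the admissible region of dropout probabilities in [10] follows from one least-squares problem per channel. The unstable poles determine the coisometry $\mathcal L$, and the zero attached to channel $j$ affects only the right-hand side of the $j$-th equation. The argument relies on each zero being attached to a single input. Zeros with general directions couple the columns and are not treated here.

## Appendix A. Proof of Lemma 1

Let $\xi$ be the joint state of the plant and the controller. Since $G$ is strictly proper, $y$ and $u$ are linear functions of $\xi$, and

$$\xi(k+1)=\mathcal A\xi(k)+\mathcal B\Delta(k),\qquad u=\mathcal C\xi,\qquad T=\mathcal C(zI-\mathcal A)^{-1}\mathcal B .$$

Put $s_j(k)=\mathbf E\,u_j(k)^2$. The noise $\bar\omega_j(k)$ has mean zero and is independent of the past and of the other channels. The variables $\Delta_j(k)$ therefore have mean zero, are pairwise uncorrelated, and have variances $\sigma_js_j(k)$. For every row vector $c$, it follows that

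$$\mathbf E\,(c\,\xi(k))^2=(c\mathcal A^k\xi(0))^2+\sum_{l<k}\sum_j(c\mathcal A^{k-1-l}\mathcal Be_j)^2\,\sigma_js_j(l).\tag{A.1}$$

When $\mathcal A$ is stable, let $\hat T_{ij}=\|T_{ij}\|_2^2$, so that $\|T_\Gamma e_j\|_2^2=\gamma_j^{-2}\sum_i\gamma_i^2\hat T_{ij}$.

*Sufficiency.* Let $\theta<1$ be the largest left-hand side in (2), and let $V_n=\sum_{k\le n}\sum_i\gamma_i^2s_i(k)$. Take $c=e_i^T\mathcal C$ in (A.1), multiply by $\gamma_i^2$, and sum over $i$ and $k\le n$. This gives $V_n\le a+\theta V_n$ with $a$ independent of $n$, so every $s_j$ is summable. By (A.1), $\mathbf E(c\,\xi(k))^2$ is then summable for every $c$, and so tends to zero.

*Necessity.* The means of $u$ and $y$ are the responses of the noise-free loop, and they tend to zero for every initial state. By detectability of the plant and the controller, so does $\mathcal A^k\xi(0)$. Thus $\mathcal A$ is stable.

The matrix $\mathbf E\,\xi(k)\xi(k)^T$ obeys a linear recursion with constant coefficients. Hence $s_i(k)$, which tends to zero, does so geometrically. Let $U_{ij}=\sum_ks_i(k)$ for the initial state $\xi(0)=\mathcal Be_j$, and let $\Sigma=\operatorname{diag}\{\sigma_1,\dots,\sigma_r\}$. Summing (A.1) with $c=e_i^T\mathcal C$ gives $U=\hat T+\hat T\Sigma U$. Therefore $(I-\hat T\Sigma)(I+U\Sigma)=I$, and so

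$$(I+U\Sigma)(I-\hat T\Sigma)=I .$$

Let $\gamma_j^2\ge1$ be the $j$-th column sum of $I+U\Sigma$. Taking column sums in the last identity gives $\gamma_j^2-\sigma_j\sum_i\gamma_i^2\hat T_{ij}=1$, which implies (2). $\square$

## Appendix B. Proof of Lemma 3

The matrices $P_0$ and $P$ are analytic on $\Omega$, and $Z^{-1}$ is analytic on $\mathbb D^c\setminus\Omega$. In each direction we write one matrix in two ways, the first analytic on $\Omega$ and the second on $\mathbb D^c\setminus\Omega$. That matrix is then stable.

Suppose that (1) holds, and let $F=SKP=S-I$. Then $P(I+F)=PS$ is stable, and so is

$$H:=(SK)P_0=FZ^{-1}.$$

Conversely, suppose that (6) holds. Put $S=I+F$, so that $S(\infty)=I$, and define the proper controller

$$K=S^{-1}HP_0^{-1}.$$

Then $KP=S^{-1}F=I-S^{-1}$. Hence $S=(I-KP)^{-1}$ and $F=(I-KP)^{-1}KP$. The matrices $S$, $PS$ and $SK=HP_0^{-1}$ are stable by (5) and (6). Finally, $H=(S-I)Z^{-1}$ gives

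$$PSK=P\,(HP_0^{-1})=(PS)Z^{-1}P_0^{-1}-P_0P_0^{-1},$$

so $PSK$ is stable as well. $\square$

## Appendix C. Proof of Theorem 1

By (11), condition (12) is equivalent to

$$\sigma_j|x_j|^2<1,\qquad j=1,\dots,r.\tag{C.1}$$

*Necessity.* Take $\Gamma$ from Lemma 1. By Lemma 3, $T_\Gamma=HZ$, where $H$ and $P(I+HZ)$ are stable. The column $He_j$ therefore satisfies (8), and Lemma 2(c) gives

$$\|T_\Gamma e_j\|_2=\|He_j\|_2\ge|x_j|.$$

Thus (2) implies (C.1).

*Sufficiency.* Suppose that (C.1) holds for some $\Gamma$. Put

$$H^\circ=C(I-z^{-1}A)^{-1}[\,x_1\ \cdots\ x_r\,],\qquad S^\circ=I+H^\circ Z .$$

By Lemma 2(c) and (8), $\|H^\circ Ze_j\|_2=|x_j|$ and $PS^\circ$ has no pole in $\bar{\mathbb D}^c$. If $G$ has no pole on the unit circle, then $PS^\circ$ is stable. Lemma 3 then supplies an internally stabilizing controller with $T_\Gamma=H^\circ Z$, and Lemma 1 completes the proof.

*Poles on the unit circle.* If there are such poles, list them as $\lambda_1,\dots,\lambda_d$ with multiplicity. Put $q=n_1\cdots n_r$ and, for an integer $m\ge1$,

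$$\psi_i(z)=\frac{q(z)}{q(\lambda_i)}\cdot\frac1m\sum_{k=1}^m\Big(\frac{\lambda_i}{z}\Big)^k,\qquad \phi=\prod_{i=1}^d(1-\psi_i).$$

The function $\phi$ is stable, and it is real because the nonreal $\lambda_i$ come in conjugate pairs. Since $\psi_i(\lambda_i)=1$, the matrix $\phi P$ has no pole on the unit circle. Since each $\psi_i$ contains the factor $z^{-1}q$, the matrix $(\phi-1)Z^{-1}$ is stable. Consequently

$$F=\phi S^\circ-I=\left[\phi H^\circ+(\phi-1)Z^{-1}\right]Z$$

satisfies (6).

On the unit circle $|\psi_i|\le1$, and $\|\psi_i\|_2=m^{-1/2}$. Expanding the product gives $\|\phi-1\|_2\le2^dm^{-1/2}$. As $S^\circ$ is bounded on the circle, $\|Fe_j\|_2\to|x_j|$ as $m\to\infty$. The inequalities (C.1) are strict, so $\sigma_j\|Fe_j\|_2^2<1$ for all $j$ once $m$ is large. Lemmas 3 and 1 now apply as before. $\square$
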